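# On Consistency of Simulated Bayesian Inference with Mixtures of Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The posterior distribution of a mixture of logistic experts is known to be consistent when the number of experts grows suitably with the sample size $n$ or has a suitable prior. In practice the posterior is replaced by the output of a Markov chain, and we ask whether this output is consistent too. For Gibbs samplers and small-step Metropolis samplers, we show that the answer can be no for a very long time, even with polynomially many spare experts. With one predictor, every strictly convex log-odds function has a trap that holds the sampler for any $\exp\{o(\sqrt n)\}$ steps. With two or more predictors and any $\delta>0$, there is an infinitely differentiable truth with a trap that lasts $\exp(n^{1-\delta})$ steps. This exponent cannot be raised above one. In both cases the normal prior is what keeps the spare experts out of use. Finally, a sampler started from ordinary logistic regression and run for polynomial time has at best a logarithmic worst-case error, while the exact posterior has a polynomial one.

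## 1 Introduction

A mixture of experts (Jacobs, Jordan, Nowlan and Hinton 1991) can describe a binary response by several logistic regressions, with a softmax gate deciding how much weight each receives at a given value of the predictor. Bayesian inference for these models is usually done by simulation. The standard scheme, due to Peng, Jacobs and Tanner (1996), alternates between allocating the observations to experts and updating the parameters.

To explain the good performance of such simulations, Ge and Jiang (2006) studied the posterior under independent $N(0,\sigma^2)$ priors. They proved it consistent for every smooth truth, provided the number of experts $K$ tends to infinity no faster than $n^a$ with $a<1$, or has a thin-tailed prior. Rates for related models were obtained later by Norets and Pati (2017) and by Bariletto, Nguyen, Ho and Rinaldo (2026). All these results concern the exact posterior. *Is the simulated posterior consistent too, when the sampler has as many experts as it needs?*

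There is reason to hope so, since consistency asks for much less than mixing. A spare expert can be made a copy of a working one without changing the likelihood, and the two can then separate. This is the embedding on which Ge and Jiang's proof rests. Surplus units are also known to remove bad valleys from the loss of shallow networks (Venturi, Bandeira and Bruna 2019), and to give a global guarantee for gradient EM with linear experts (Candocia, Varma and Davenport 2026).

In Section 3 we show that spare experts do not suffice. Theorems 1 and 2 treat a fixed smooth truth. The sampler starts from a locally optimal fit with $m$ experts, enlarged by further experts drawn from the prior, and it stays at that fit for a stretched exponential or nearly exponential time. Theorem 3 treats the simplest start, with all observations in one expert, and bounds the worst-case accuracy of a run of any given length.

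The closest lower bounds we know concern other models. Tosh and Dasgupta (2014) treat Gaussian mixtures with a fixed number of components on constructed data sets. Bandeira, Maillard, Nickl and Wang (2023) treat cold starts in specially built nonlinear regression problems. Tan, Ronen, Saarinen and Yu (2024) bound hitting times for Bayesian additive trees. We use the classical bottleneck method (Levin and Peres 2017), and the oscillating truth of Theorem 3 is borrowed from lower bounds for gradient methods (Shamir 2018). The tendency of gates to neglect experts is familiar empirically (Shazeer et al. 2017).

The difficulty is to find a bottleneck that survives the addition of experts. Ours arises because a few experts fitted to a smooth truth may prefer infinitely steep gates. For convex log-odds, a gate of slope $R$ loses about $n/R^2$ in log-likelihood and costs about $R^2$ in log-prior, so $R\approx n^{1/4}$. The prior centers the working gates at zero, which puts the largest of them at height at least of order $n^{1/4}$ everywhere. A spare expert must climb to that height before the data can notice it, at a prior cost of order $\sqrt n$.

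To get a nearly exponential time we need much steeper gates. We obtain them from a staircase partition, which a softmax can approach only if each gate is far steeper than the next.

## 2 Notation and Definitions

### 2.1 Models

The predictor $x$ is uniform on $\Omega=[0,1]^s$. The response $y\in\{0,1\}$ has true mean $\mu_0(x)$, log-odds $h_0(x)$ and density $f_0$. We write $f_0\in\Phi$ if $h_0$ is twice continuously differentiable. We write $f_0\in\Phi_1$ if, in addition, $h_0$ and its partial derivatives up to order two are bounded by 1.

Let $\psi(t)=1/(1+e^{-t})$. Expert $j$ has gate score $\ell_j=u_j+v_j^Tx$, coefficients $\xi_j=(\alpha_j,\beta_j)$, log-odds $\eta_j=\alpha_j+\beta_j^Tx$ and mean $p_j=\psi(\eta_j)$. A mixture of $K$ experts is given by
$$g_j=\frac{e^{\ell_j}}{\sum_l e^{\ell_l}},\qquad H_j=p_j^y(1-p_j)^{1-y},\qquad f=\sum_jg_jH_j,\qquad \mu=\sum_jg_jp_j .$$
As in Ge and Jiang (2006), $\ell_1=0$, and $\theta$ collects the free parameters. They show in their Proposition 5 that $|\partial\ln f/\partial\theta_l|\le1$.

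The loss of a function $p$ is $L(p)=\int Q(x,p(x))\,dx$, where
$$Q(x,p)=-\mu_0(x)\ln p-\{1-\mu_0(x)\}\ln(1-p).$$
The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 2.2 Bayesian inference and its simulation

The data $(Y_i,X_i)$, $i\le n$, are independent draws from $f_0$. The prior on $K$ may depend on $n$ and may be a point mass. Given $K$, the coordinates of $\theta$ are independent $N(0,\sigma^2)$.

Put $\omega=(K,\theta)$, and let $z_i\le K$ be the expert to which observation $i$ is allocated. The posterior $\Pi$ of $(\omega,z)$ is proportional to the prior times $\prod_i g_{z_i}(X_i)H_{z_i}(Y_i|X_i)$.

**Definition 1** (*Standard sampler*). A standard sampler is a Markov chain $\omega^{(0)},\omega^{(1)},\dots$, each step of which is of one of two kinds.

- An *allocation step* draws $z$ from $\Pi(z|\omega)$, and then updates $\omega$ by any kernel that leaves $\Pi(\omega|z)$ invariant.
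- A *small step* is any kernel that leaves $\Pi(\omega)$ invariant, keeps $K$, and moves each coordinate of $\theta$ by at most a constant $\rho_0\le1$.

The update within an allocation step is unrestricted. It may be an exact draw, a Metropolis or Hamiltonian update, or a change in the number of empty experts.

### 2.3 Consistency

Let $f^{(t)}$ and $\mu^{(t)}$ belong to $\omega^{(t)}$. For a run of length $t_n$, let $\bar\mu$ be any weighted average of $\mu^{(0)},\dots,\mu^{(t_n)}$. Probabilities refer to the data and the simulation together.

**Definition 2.** The run is *D-consistent* if the Hellinger distance $D_H(f^{(t_n)},f_0)=\|\sqrt{f^{(t_n)}}-\sqrt{f_0}\|_2$ tends to zero in probability. It is *R-consistent* if $\|\bar\mu-\mu_0\|_2$ does so. It is *C-consistent* if the misclassification probability of $I[\bar\mu>1/2]$ tends to that of the Bayes rule.

These are the simulated versions of Ge and Jiang's three notions.

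### 2.4 Starting points

Fix $m$ and suppose $K>m$. We call the experts in positions $2,\dots,m+1$ *working* and the others *spare*. When only working experts are discussed, we number them $1,\dots,m$.

Let $\bar\ell$ be the average working score. Split $\theta$ into two parts:

- $\vartheta$ consists of the working $\xi_j$ and the coefficients of the centered scores $\ell_j-\bar\ell$;
- $\zeta$ consists of the coefficients of $\bar\ell$ and all parameters of the spare experts.

Under the prior given $K>m$, the vector $\vartheta$ has a fixed normal law $\tilde\pi$ and is independent of $(K,\zeta)$. The working experts alone form a mixture $\tilde g_j,\tilde f,\tilde\mu$ that depends only on $\vartheta$. Its likelihood is $\mathcal L(\vartheta)=\prod_i\tilde f(Y_i|X_i)$.

The *start from a set $U$* draws $\vartheta$ from the $m$-expert posterior $\mathcal L\,d\tilde\pi$ restricted to $U$, and draws $(K,\zeta)$ from the prior given $K>m$. It describes a small model that has reached local equilibrium and is then enlarged.

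The *one-expert start* allocates every observation to expert 2 and draws $\theta$ from the posterior given this allocation.

## 3 Results and Conditions

The first two theorems need one condition on the number of experts.

**(i)** For some $A$ and all large $n$, the prior satisfies $P(K>m)>0$ and $P(K>n^A\mid K>m)\le e^{-n}$.

This holds for nonstochastic $K=k_n$ with $m<k_n\le n^A$. It also holds for every fixed prior with unbounded support and an at most geometric tail. It therefore covers both consistency theorems of Ge and Jiang (2006).

**Theorem 1** (*One predictor*). Let $s=1$, and let $f_0\in\Phi$ have strictly convex or strictly concave log-odds. For every $m\ge3$ there are a set $U$ and $\rho_0>0$ with the following property. Under (i), if $\ln t_n=o(\sqrt n)$, no standard sampler started from $U$ is D-consistent or R-consistent.

**Theorem 2** (*Several predictors*).

a). Let $s\ge2$ and $\delta>0$. There are $m$, a set $U$, a constant $\rho_0>0$ and an $f_0$ with infinitely differentiable log-odds with the following property. Under (i), if $t_n\le\exp(n^{1-\delta})$, no standard sampler started from $U$ is D-, R- or C-consistent.

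b). Let $K=k_n\le n$. For all data and all starts, the Gibbs sampler with exact conditional draws is within $o(1)$ of the posterior in total variation after $\exp(Cn\ln n)$ steps.

**Theorem 3** (*One-expert start*).

a). Let $K=k_n$ with $2\le k_n\le n^A$, and let $1\le t_n\le e^n$. There are truths $f_0=f_{0,n}\in\Phi_1$ such that every standard sampler with the one-expert start satisfies, with probability tending to one,
$$\|\bar\mu-\mu_0\|_2\ \ge\ \frac{c}{(\ln n)^{9/4}\,(\ln t_n+\ln^2n)} .$$

b). If $k_n=\lfloor n^a\rfloor$ with $0<a<1$, there is $\delta>0$ such that the exact posterior mean has $L_2$ error at most $n^{-\delta}$ with probability tending to one, uniformly over $\Phi_1$.

**Remark 1.** The failures concern the regression function, so they are unrelated to label switching. For $s\ge2$ and the sequences $k_n$ of Ge and Jiang, Theorem 2 shows that the worst-case exponent of the burn-in time, $\ln\ln t_n/\ln n$, is exactly one.

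The proofs follow. They rely on lemmas stated in Section 4.

### 3.1 Proof of Theorem 1

We first isolate the property that produces a trap.

A *template* $\tau$ is a partition of $\Omega$ into boxes $A_1,\dots,A_m$ of positive volume, together with the coefficients $\xi_j^\tau$ that minimize $\int_{A_j}Q(x,p_j)\,dx$. Write $\tau(x)$ for the index of the box containing $x$, and $p^\tau$ for the resulting piecewise logistic function. Define
$$\operatorname{dist}(\vartheta,\tau)=\|\xi-\xi^\tau\|_\infty+\int\{1-\tilde g_{\tau(x)}(x)\}\,dx,\qquad D(\vartheta)=\min_x\max_j\,(\ell_j-\bar\ell)(x).$$
For a compact set $\mathcal M$ of templates with a common loss $L^*$, put
$$\operatorname{dist}(\vartheta)=\min_{\tau\in\mathcal M}\operatorname{dist}(\vartheta,\tau),\qquad \mathcal E(\vartheta)=L(\tilde\mu)-L^*.$$

**Definition 3** (*Valley*). Let $0<\gamma\le\Gamma$ and $\Gamma\ge1/2$. The set $U=\{\operatorname{dist}(\vartheta)\le\rho\}$ is a valley with exponents $(\gamma,\Gamma)$ if:

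- (V1) on $U$, $\mathcal E>0$ and $D\ge c\,\mathcal E^{-\gamma}$;
- (V2) on $U$, $\mathcal E\to0$ implies $\operatorname{dist}\to0$;
- (V3) for each small $\varepsilon>0$, some $\vartheta$ has $\operatorname{dist}(\vartheta)\le\rho/2$, $\mathcal E(\vartheta)\le C\varepsilon$ and $\|\vartheta\|_\infty\le C\varepsilon^{-\Gamma}$.

**Proposition 1** (*Valleys are traps*). Let $U$ be a valley, let $\rho_0=\min(1,\rho/2)$, and assume (i). If $\ln t_n=o(n^{2\gamma/(1+2\Gamma)})$, then every standard sampler started from $U$ satisfies
$$\max_{t\le t_n}\ \min_{\tau\in\mathcal M}\|\mu^{(t)}-p^\tau\|_1\xrightarrow{P}0 .$$

This is proved in the Appendix.

For Theorem 1 we may assume that $h_0$ is convex, by exchanging the two responses if necessary. Lemma 2 gives a valley with $2\gamma/(1+2\Gamma)=1/2$. It also gives an interval $[0,b]$ on which $\mu_0-p^\tau\ge c$ for all $\tau\in\mathcal M$.

By Proposition 1, with probability tending to one, $\int_0^b(\mu_0-\mu^{(t)})\ge cb/2$ for all $t\le t_n$. The same then holds for $\bar\mu$. Since $\|\mu-\mu_0\|_1$ is bounded by both $D_H(f,f_0)$ and $\|\mu-\mu_0\|_2$, the theorem follows. $\square$

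### 3.2 Proof of Theorem 2

a). Choose $m\ge4$ with $(2m-7)/(2m-2)>1-\delta$. By Lemma 3 and Proposition 1, all draws, and hence $\bar\mu$, approach in $L_1$ a single function $p^\tau\ge\psi(1)>1/2$. But $\mu_0<1/2$ on an open set, so D- and R-consistency fail. The excess misclassification probability tends to $\int(1-2\mu_0)_+>0$.

b). Given $z$, the density of $\theta$ relative to the prior is at least $\prod_ig_{z_i}H_{z_i}$, because the normalizing constant is at most one. On the cube $\|\theta\|_\infty\le1$ this product is at least $(c/k_n)^n$, and the cube has prior probability at least $c^{k_n}$.

Every transition law therefore dominates one fixed measure of mass $\exp(-Cn\ln n)$. Two copies of the chain can be coupled with this probability at each step, which gives the claim after enlarging $C$. $\square$

### 3.3 Proof of Theorem 3

Part b) is Lemma 6. For part a), let $R^2=C_1(\ln t_n+\ln^2n)$, with $C_1$ a large constant. Put $N=8R\ln n$ and
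$$\varphi(x)=e^{-8(\ln n)(x_1-1/2)^2}\cos\{N(x_1-\tfrac12)\},\qquad \mu_0=\tfrac12+c_0N^{-2}\varphi .$$
For a small absolute constant $c_0$, this truth is in $\Phi_1$ and $1/4\le\mu_0\le3/4$. Also $\|\varphi\|_2^2\asymp(\ln n)^{-1/2}$.

Let $B=\{\|\theta\|_\infty\le R\}$ and $B'=\{R<\|\theta\|_\infty\le2R\}$. Let $Z$ denote $2^n$ times the unnormalized posterior.

*The shell $B'$ has little mass.* For $\theta\in B'$, Lemma 4 gives
$$E\{2f(Y|X)\}=1+\int(2\mu-1)(2\mu_0-1)\le1+Cn^{-2}.$$
Hence $E\,Z(B')$ is at most twice the prior probability of $B'$, so $E\,Z(B')\le Cn^Ae^{-R^2/(2\sigma^2)}$.

*The initial allocation $z^0$ has much more mass.* Suppose $u_2\ge(A+2s+3)\ln n$ and all other gate coordinates are at most $\ln n$ in absolute value. Then $g_2\ge1-n^{-2}$ everywhere. So the prior mean of $\prod_ig_2(X_i)$ is at least $e^{-C\ln^2n}$. Restricting to $\|\xi_2\|_\infty\le1/n$ shows that the prior mean of $\prod_i2H_2(Y_i|X_i)$ is at least $cn^{-s-1}$. Thus $Z(z^0)\ge e^{-C\ln^2n}$ for all data.

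*The chain starts in $B$.* Given $z^0$, the parameters other than $\xi_2$ have density at most $e^{C\ln^2n}$ relative to their prior. For large $C_1$ they are bounded by $R$ with probability tending to one.

For $\xi_2$, use $-\ln H_2\ge\{(1-2y)\eta_2\}_+$. The right side is homogeneous and Lipschitz in $\xi_2$, and its mean is at least $\|\eta_2\|_1/4$. Hoeffding's inequality on a finite net of the unit sphere gives $\prod_iH_2\le e^{-cn\|\xi_2\|_\infty}$ for all $\xi_2$, with probability tending to one. The conditional probability of $\|\xi_2\|_\infty>R$ is then at most $Cn^{s+1}2^ne^{-cnR}\to0$.

*The chain stays in $B$.* The initial law is at most $\Pi/\Pi(z^0)$. By Lemmas 1 and 5, the probability of being outside $B$ at some time up to $t_n$ is at most
$$o(1)+2t_n\,E\{Z(B')/Z(z^0)\}\le o(1)+t_n\exp\{C\ln^2n-R^2/(2\sigma^2)\}.$$
This tends to zero when $C_1$ is large.

If the chain stays in $B$, Lemma 4 gives $\int(\mu_0-\bar\mu)\varphi\ge c_0N^{-2}\|\varphi\|_2^2-Cn^{-2}$. The last term is negligible because $\ln t_n\le n$. By the Cauchy–Schwarz inequality, $\|\bar\mu-\mu_0\|_2\ge cN^{-2}(\ln n)^{-1/4}$, which is the stated bound. $\square$

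## 4 Lemmas Used for Proving the Theorems

The *flow* of a step out of a set $B$ is $P(\omega\in B,\ \omega'\notin B)$, where $\omega\sim\Pi$ and $\omega'$ is the result of the step.

**Lemma 1** (bottleneck). Suppose every step has flow at most $F$ out of $B$, and the initial law is at most $\Pi/w_0$. Then the probability of starting in $B$ and leaving it within $t$ steps is at most $tF/w_0$.

**Lemma 2** (convex valley). Let $s=1$ and $m\ge3$, and let $f_0\in\Phi$ have strictly convex log-odds. Then there is a valley with exponents $(1/2,1/2)$. Its templates satisfy $\mu_0-p^\tau\ge c$ on a common interval $[0,b]$.

**Lemma 3** (staircase valley). Let $s\ge2$ and $m\ge4$. There is an $f_0$ with infinitely differentiable log-odds that has a valley with exponents $(m-7/2,\ m-3/2)$ and a single template $\tau$. Moreover $p^\tau\ge\psi(1)$, while $\mu_0<1/2$ on an open set.

**Lemma 4** (moderate slopes do not see oscillation). In the notation of Section 3.3, $|\int(2\mu-1)\varphi|\le Cn^{-2}$ whenever $\|\theta\|_\infty\le2R$.

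**Lemma 5** (flow across a shell). In the notation of Section 3.3, every step of a standard sampler has flow at most $2\Pi(B')$ out of $B$.

**Lemma 6** (exact posterior). Statement b) of Theorem 3 holds.

The proofs are in the Appendix.

## 5 Conclusions

Ge and Jiang's argument shows that the normal prior charges little for embedding a fixed good fit in a large model. A sampler has to enlarge the fit it currently holds, whose parameters may grow like a power of $n$. The charge for doing so can be negligible on the scale $n$ that governs consistency, and yet prohibitive on the scale $\ln n$ that governs polynomial running time.

The results have three limits. First, Theorems 1 and 2 start in a valley, and we have not shown that a random start reaches one. Theorem 3 needs no special start, but its truth depends on $n$. Second, we do not know whether the exponent $1/2$ is the worst possible for one predictor. Third, large moves made outside an allocation step, such as splitting an occupied expert, are not covered. The proof suggests trying a split that copies the parent's gate, since it places the new expert at the required height in one move.

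## Appendix: Secondary Propositions and Proofs

Two propositions are used for both valleys.

**Proposition 2.** Suppose boxes $A_j$ and $A_l$ of a template share a facet in the plane $x_q=b$, with $A_j$ on the lower side. As $\operatorname{dist}(\vartheta,\tau)\to0$,
$$\ell_l-\ell_j=R\,(x_q-b-\delta),$$
where $R\to\infty$ and $\delta$ is an affine function of the other coordinates that tends to zero. This holds uniformly over compact sets of templates with such a facet.

*Proof.* The difference $\ell_l-\ell_j$ tends in measure to $-\infty$ on $A_j$ and to $+\infty$ on $A_l$. So the norm of its coefficient vector diverges. After division by this norm, any limit point is a nonzero affine function that is nonpositive on $A_j$ and nonnegative on $A_l$. Such a function is a positive multiple of $x_q-b$. Uniformity follows by passing to a convergent subsequence of templates. $\square$

**Proposition 3** (*A kink prefers a hard gate*). On a compact interval, let two lines cross at an interior point $b$, the second having the larger slope. Suppose that at $b$, $\mu_0$ exceeds their common mean by at least $r>0$.

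Let $\eta_1,\eta_2$ be sufficiently close to these lines and cross at $b'$. Put $p_+=\max(p_1,p_2)$. Let $p$ be the mixture that gives weight $\psi\{R(x-b'')\}$ to $p_2$, where $R$ is sufficiently large and $b''$ is sufficiently close to $b$. Then
$$\int\{Q(x,p)-Q(x,p_+)\}\,dx\ \ge\ c\,r\,\{R^{-2}+(b''-b')^2\}.$$
Also $0\le p_+-p\le C(R^{-1}+|b''-b'|)$, and $\int(p_+-p)\le CR^{-2}$ when $b''=b'$. The constants $c,C$ depend only on the interval and the original lines, and are locally uniform in them.

*Proof.* Let $w$ be the weight of the smaller expert, so that $p_+-p\asymp|x-b'|\,w$. Outside the segment between $b'$ and $b''$ we have $w\le e^{-R|x-b''|}$. This gives the two upper bounds.

By convexity in $p$,
$$Q(x,p)-Q(x,p_+)\ge\frac{(\mu_0-p_+)(p_+-p)}{p_+(1-p_+)}.$$
On a fixed neighborhood of $b$ we have $\mu_0-p_+\ge r/2$, and the rest of the interval contributes a term exponentially small in $R$. Finally, $w\ge1/4$ when $|x-b''|\le1/R$, and $w\ge1/2$ between $b'$ and $b''$. The integrals of $|x-b'|$ over these two sets are at least $R^{-2}$ and $(b''-b')^2/2$. $\square$

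### Proof of Lemma 1

For the chain started from $\Pi$, the event has probability at most $tF$, by a union bound over the exit step. Changing the initial law multiplies this by at most $1/w_0$. $\square$

### Proof of Proposition 1

Put
$$\varepsilon_0=n^{-1/(1+2\Gamma)},\qquad \varepsilon_1=M_n\varepsilon_0,\qquad \Delta=c\,\varepsilon_1^{-\gamma},$$
with $c$ from (V1). Let $M_n\to\infty$ so slowly that $M_n\le\ln n$ and $\ln t_n=o(\Delta^2)$. Then $\ln n=o(\Delta)$ and $\varepsilon_1\to0$. Each of $\Delta^2$, $\sqrt n$ and $n\varepsilon_0$ is $o(n\varepsilon_1)$.

A family of functions computed by a fixed number of arithmetic operations and exponentials is a VC-subgraph class (Karpinski and Macintyre 1997). Over a bounded class of this kind, sample sums differ uniformly from their means by $O_P(\sqrt n)$ (van der Vaart and Wellner 1996, Sections 2.6 and 2.14). The VC property is preserved by monotone transformations and by restriction to a fixed box.

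We apply these facts to $\ln\tilde f$ on $U$, to the $\tilde g_j$, and to the $\ln H_j$ with bounded coefficients, on finitely many boxes. We then work on data events of probability tending to one on which all these deviations are $o(n\varepsilon_1)$.

*Step 1: the working gates are steep.* Let $I=\int_U\mathcal L\,d\tilde\pi$ and $G=\{\vartheta\in U:\mathcal E\le\varepsilon_1\}$. Take the ball of radius $1/n$ around the point given by (V3) for $\varepsilon_0$. It lies in $U$, satisfies $\mathcal E\le C\varepsilon_0$, and has prior mass at least
$$\exp(-C\varepsilon_0^{-2\Gamma}-C\ln n)\ge e^{-Cn\varepsilon_0}.$$
Therefore
$$I\ge e^{-nL^*-o(n\varepsilon_1)},\qquad \int_{U\setminus G}\mathcal L\,d\tilde\pi\le e^{-n\varepsilon_1/2}I. \tag{1}$$

*Step 2: the trap.* Let
$$\mathcal T=\{m<K\le n^A,\ \ \vartheta\in G,\ \ \|\zeta\|_\infty\le\Delta/(4s+4)\},$$
and let $\nu$ be the law of the start from $U$. By (1), condition (i) and normal tail bounds,
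$$\nu(\mathcal T^c)\le e^{-c\Delta^2}. \tag{2}$$

On $\mathcal T$, at every $x$, some working score is at least $3\Delta/4$ and every spare score is at most $\Delta/4$. So the total spare weight satisfies $w(x)\le n^Ae^{-\Delta/2}$. Since $\tilde f\ge c$ on $U$, the full likelihood equals $\{1+o(1)\}\mathcal L(\vartheta)$ uniformly on $\mathcal T$.

Let $Z$ be the unnormalized posterior divided by $P(K>m)$. It follows that $Z(\mathcal T)=\{1+o(1)\}I$, and that $\nu$ is within $o(1)$ of $\Pi(\cdot|\mathcal T)$ in total variation. By Lemma 1, it remains to show that every step has flow at most $e^{-c\Delta^2}\Pi(\mathcal T)$ out of $\mathcal T$.

*Step 3: small steps.* By (V2), $\operatorname{dist}(\vartheta)=o(1)$ uniformly on $\mathcal T$. A small step moves $\xi$ by at most $\rho/2$ and multiplies each gate weight by at most $e^{2s+2}$. From $\mathcal T$ it therefore lands at a point with $\vartheta\in U$ and likelihood at most $2\mathcal L(\vartheta)$. The set of such points outside $\mathcal T$ has $Z$-mass at most $2I\nu(\mathcal T^c)$, and (2) gives the bound.

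*Step 4: allocation steps.* Let $\kappa>0$ be a small constant. Choose a finite set $\mathcal M'\subset\mathcal M$ such that every partition in $\mathcal M$ agrees with one in $\mathcal M'$ outside a set of measure $\kappa/4$. Let $\mathcal Z$ be the set of allocations with two properties:

- at most $\Delta$ observations go to spare experts;
- for some $\tau\in\mathcal M'$, all but at most $\kappa n$ observations go to working expert $\tau(X_i)$.

For small $\kappa$, such an allocation uses every working expert, so it forces $K>m$. At stationarity both $(\omega,z)$ and $(\omega',z)$ have law $\Pi$. The flow is thus at most
$$\Pi(\mathcal T\times\mathcal Z^c)+\Pi(\mathcal T^c\times\mathcal Z). \tag{3}$$

Given $\omega\in\mathcal T$, the $z_i$ are independent. Since the working $H_j$ are bounded below, $P(z_i=j\mid\omega)\le Cg_j(X_i)$ for every expert $j$. More than $\Delta$ spare allocations therefore have probability at most
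$$(Cn^{A+1}e^{-\Delta/2})^\Delta\le e^{-\Delta^2/4}.$$
For a suitable $\tau\in\mathcal M'$, the expected number of disagreements is at most $\kappa n/2$. Indeed, there are $o(n)$ expected disagreements with the nearest template in $\mathcal M$. That template differs from $\tau$ at no more than $\kappa n/4+o(n)$ sample points, by the uniform law for boxes. Hoeffding's inequality bounds the probability of more than $\kappa n$ disagreements by $e^{-\kappa^2n/2}$. This controls the first term of (3).

For the second term, first let $\vartheta\in U$. Fix the set $J$ of observations sent to spare experts, and sum $\prod_ig_{z_i}H_{z_i}$ over the labels. The sum is at most $\prod_{i\notin J}\tilde f(Y_i|X_i)\le C^\Delta\mathcal L(\vartheta)$. There are at most $(n+1)^\Delta$ sets $J$. This part therefore has $Z$-mass at most
$$(Cn)^\Delta I\,\nu(\mathcal T^c)\le e^{-c\Delta^2}I.$$

Now let $\vartheta\notin U$. Fix $\tau\in\mathcal M'$ and a set $J$ of at most $\kappa n$ disagreements. The sum over the labels in $J$ is at most $e^{-S_1-S_2}$, where
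$$S_1=\sum_{i\notin J}\{1-\tilde g_{\tau(X_i)}(X_i)\},\qquad S_2=-\sum_{i\notin J}\ln H_{\tau(X_i)}(Y_i|X_i).$$
On the cube $\|\xi-\xi^\tau\|_\infty\le\rho/2$, the function $S_2/n$ is within $C\kappa$ of $\sum_j\int_{A_j}Q(x,p_j)$. The latter equals $L^*$ at the center and is at least $L^*+c\|\xi-\xi^\tau\|_\infty^2$ on the cube.

Since $S_2$ is convex in $\xi$, for small $\kappa$ it is at least $n(L^*+c\rho^2-C\kappa)$ outside the cube. Inside the cube, $S_2\ge n(L^*-C\kappa)$, and $\operatorname{dist}(\vartheta,\tau)>\rho$ gives $S_1\ge n(\rho/2-2\kappa)$. These constants are uniform over $\mathcal M$ and do not depend on $\kappa$.

There are at most $\exp\{n\kappa\ln(e/\kappa)\}$ sets $J$. For small $\kappa$, the part with $\vartheta\notin U$ therefore has $Z$-mass at most $e^{-n(L^*+c)}$. By (1) this is at most $e^{-cn/2}I$, which completes the bound on (3). $\square$

### Proof of Lemma 2

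*The templates.* On an interval of positive length, the best logistic fit $\eta$ makes $\mu_0-\psi(\eta)$ orthogonal to $1$ and $x$. So $h_0-\eta$ changes sign at least twice. By strict convexity, $\eta$ is a chord of $h_0$ through two interior points, and $\eta<h_0$ at both ends.

Minimize the loss over knots $0=b_0\le\dots\le b_m=1$ and one line per interval. Chords have bounded coefficients, so the minimum $L^*$ is attained. Splitting an interval strictly lowers the loss, because one line cannot be a chord in both halves. Hence all minimizers have distinct knots, and they form a compact set $\mathcal M$ of templates.

Differentiating in an interior knot $b_j$ shows that the two adjacent lines have equal loss there. Both lie below $h_0(b_j)$, where the loss is strictly monotone, so they meet at $b_j$. Their slopes increase strictly with $j$. Thus Proposition 3 applies at every interior knot, uniformly over $\mathcal M$. Compactness also gives the interval $[0,b]$.

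*The valley.* Let $\operatorname{dist}(\vartheta,\tau)\le\rho$ with $\rho$ small. Consecutive lines cross at points $b_j'$ near $b_j$. By Proposition 2, $\ell_{j+1}-\ell_j=R_j(x-b_j'')$, with $b_j''$ near $b_j$ and $R_*=\min_jR_j$ large.

Cut $[0,1]$ at the midpoints of $A_2,\dots,A_{m-1}$. On the piece containing $b_j$, experts other than $j$ and $j+1$ have total weight at most $Ce^{-cR_*}$. Let $p'$ be the function equal to $p_j$ between $b_{j-1}'$ and $b_j'$, where $b_0'=0$ and $b_m'=1$. Applying Proposition 3 on each piece and absorbing the exponential error gives
$$\mathcal E(\vartheta)\ge\{L(p')-L^*\}+c\sum_j\{R_j^{-2}+(b_j''-b_j')^2\}. \tag{4}$$
The first term is nonnegative by the definition of $L^*$.

Every $x$ is at distance at least $c$ from $b_1''$ or from $b_2''$. Also
$$\max_j\ell_j-\bar\ell\ge(\max_j\ell_j-\min_j\ell_j)/m. \tag{5}$$
Hence $D\ge cR_*\ge c\,\mathcal E^{-1/2}$, which is (V1).

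If $\mathcal E\to0$, then (4) shows that every limit point of the lines and their crossings is a minimizer, and that the gates become hard at its knots. This is (V2).

For (V3), take the lines of a template and $\ell_{j+1}-\ell_j=\varepsilon^{-1/2}(x-b_j)$. The last bound of Proposition 3 gives $\mathcal E\le C\varepsilon$. $\square$

### Proof of Lemma 3

*The template.* Let $x_{[j]}$ be $x_1$ for odd $j$ and $x_2$ for even $j$. Put $b_j=j/m$ for $0\le j\le m$ and $b_{-1}=0$. The boxes are
$$A_j=\{b_{j-2}<x_{[j]}<b_j,\ \ x_{[j+1]}>b_{j-1}\},\qquad j=1,\dots,m.$$
Thus $\tau(x)$ is the first $j$ with $x_{[j]}<b_j$.

Box $A_j$ meets $A_{j+1}$ and $A_{j+2}$ in two facets of the plane $x_{[j]}=b_j$. These facets are separated by the *junction* $\{x_{[j]}=b_j,\ x_{[j+1]}=b_{j+1}\}$. Boxes whose indices differ by three or more are a positive distance apart.

Give the boxes the log-odds
$$\eta_j^\tau=j\quad(j<m),\qquad \eta_m^\tau=m-1+x_{[m-1]}-b_{m-1}.$$
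We call the facet $(m-1,m)$ the *kink*. We call the facets $F=(j,l)$ with $j\le m-2$ and $l\in\{j+1,j+2\}$ *jumps*. For a jump,
$$W_F:=Q(x,p_j^\tau)-Q(x,p_l^\tau)=(\eta_l^\tau-\eta_j^\tau)(\mu_0-\nu_F),$$
where $\nu_F\in(0,1)$ is the average of $\psi$ over $[\eta_j^\tau,\eta_l^\tau]$. Neither $\nu_F$ nor $\eta_l^\tau-\eta_j^\tau\ge1$ depends on $x_{[j]}$.

*The truth.* Given a small $r>0$ and a large $M$, we construct a smooth $\mu_0(x_1,x_2)$ with values in $(0,1)$, and a number $\lambda>0$, such that:

- (a) $\mu_0=\psi(m-1)+r$ on the kink;
- (b) on each jump $F=(j,l)$, $\int_FW_F=0$, and $\int_FW_F\,x_{[j+1]}$ equals $\lambda$ if $l=j+1$ and $-\lambda$ if $l=j+2$;
- (c) on each jump, $\partial\mu_0/\partial x_{[j]}$ is nonnegative, and is at least $M$ on the middle third;
- (d) $\mu_0<1/2$ somewhere, and $\int_{A_j}(\mu_0-p_j^\tau)(1,x)\,dx=0$ for every $j$.

In the $(x_1,x_2)$ plane the facets are segments. Start from the constant in (a). On each jump segment, change it smoothly to $\nu_F$, except very near the ends. The two moments in (b) are then as small as we like, and two small bumps adjust them to $(0,\pm\lambda)$. Extend these changes to thin disjoint neighborhoods, constantly in the normal direction near each segment.

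Next add, near the middle of each jump, the function $M(x_{[j]}-b_j)$ times a cutoff that is very thin in the normal direction. This gives (c) and changes no value on a facet.

Finally, keep the function on a very thin neighborhood of the facets and blend it into $p_j^\tau$ on the rest of each box. Insert a dip below $1/2$ on a tiny interior disk. The integrals in (d) are now as small as we like, and small multiples of three fixed interior bumps per box make them vanish. By (d), $\tau$ is a template. Put $L^*=L(p^\tau)$.

Until (10), $c$ and $C$ depend only on $m$ and $s$. We choose $r$ first, then $M$ and $\mu_0$, and $\rho$ last.

*The gates.* Let $\operatorname{dist}(\vartheta,\tau)\le\rho$. By Proposition 2, every facet $F=(j,l)$ has
$$\ell_l-\ell_j=R_F\,(x_{[j]}-b_j-\delta_F),$$
with $R_F$ large and $\delta_F$ small. Write $R_j=R_{(j,j+1)}$. Let $d_j$ and $d_j'$ be the coefficients of $x_{[j+1]}$ in $\delta_{(j,j+1)}$ and $\delta_{(j,j+2)}$.

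Compare the coefficients of $x_{[j]}$ and $x_{[j+1]}$ in $(\ell_{j+2}-\ell_j)-(\ell_{j+1}-\ell_j)=\ell_{j+2}-\ell_{j+1}$. This gives
$$R_{(j,j+2)}-R_j=-R_{j+1}d_{j+1},\qquad R_jd_j-R_{(j,j+2)}d_j'=R_{j+1}.$$
Hence, for $j\le m-2$,
$$\phi_j:=d_j-d_j'=\frac{R_{j+1}}{R_j}(1-d_{j+1}d_j')\ge\frac{R_{j+1}}{2R_j}. \tag{6}$$
In words, the boundary of cell $j$ must bend at its junction, always in the same direction. Condition (b) penalizes this bend. By (6), the ratios $R_{j+1}/R_j$ are small.

Let $\bar\delta$ be the largest of the $\sup_\Omega|\delta_F|$ over jumps. Put
$$S=\|\xi-\xi^\tau\|_\infty+\sup_\Omega|\delta_{(m-1,m)}|+1/R_{m-1}.$$

*Hardening all gates but the last.* Let $p_j^\circ=p_j$ for $j\le m-2$. Let $p_{m-1}^\circ=p_m^\circ$ be the softmax mixture of the last two experts alone. Put $\hat p=p^\circ_{\hat\tau}$, where $\hat\tau(x)=\arg\max_j\ell_j(x)$.

Then $|\tilde\mu-\hat p|$ is at most the sum of $e^{-|\ell_l-\ell_j|}$ over pairs $j<l$ with $j\le m-2$. For such a pair, the coefficient of $x_{[j]}$ in $\ell_l-\ell_j$ is at least $R_j/2$. Therefore
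$$\|\tilde\mu-\hat p\|_1\le C/R_{m-2}\le C\phi_{m-2}/R_{m-1}. \tag{7}$$

*Moving the boundaries.* The set $\{\hat\tau=j\}$ satisfies the inequalities $\ell_j\ge\ell_l$ for the neighbors $l$ of $j$. So it lies in $A_j$ with each jump side pushed out by $\bar\delta$ and any kink side pushed out by $S$.

Remove boxes of total measure $C\bar\delta(\bar\delta+S)$ around the junctions. Every remaining point lies in at most two enlarged boxes, and their common facet decides its label. Near the relevant facets, $|p_j^\circ-p_j^\tau|\le CS$; for the last two experts this follows from Proposition 3. Hence
$$L(\hat p)\ge\sum_j\int_{A_j}Q(x,p_j^\circ)+\sum_{\text{jumps }F=(j,l)}\int_F\int_{b_j}^{b_j+\delta_F}W_F\,dx_{[j]}-C\bar\delta(\bar\delta+S).$$

Expand the inner integrals to second order. By (b), the linear terms sum to $\lambda\sum_j\phi_j$. By (c), the quadratic terms sum to at least $cM\bar\delta^2$, and for small $\rho$ they absorb the cubic remainder. Thus
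$$L(\hat p)\ge\sum_j\int_{A_j}Q(x,p_j^\circ)+\lambda\sum_{j\le m-2}\phi_j+cM\bar\delta^2-C\bar\delta(\bar\delta+S). \tag{8}$$

*The experts and the kink.* Write $e_\xi=\|\xi-\xi^\tau\|_\infty$. By (d) and strict convexity, $\sum_j\int_{A_j}Q(x,p_j)\ge L^*+ce_\xi^2$.

On the box $A_{m-1}\cup A_m$, replace $p_{m-1}$ and $p_m$ by their maximum. This changes the function by at most $Ce_\xi$ on a layer of width $Ce_\xi$, where $|\partial Q/\partial p|\le Cr$ by (a). The loss therefore changes by at most $Cre_\xi^2$.

Now apply Proposition 3 on each line in direction $x_{[m-1]}$. There $b''-b'=\delta_{(m-1,m)}+O(e_\xi)$. For small $r$ we obtain
$$\sum_j\int_{A_j}Q(x,p_j^\circ)\ge L^*+c\,rS^2. \tag{9}$$

*The valley.* Choose $M$ so large that the last term of (8) is absorbed by $cM\bar\delta^2+crS^2$. Then choose $\rho$ so small that the change of loss due to (7) is at most $\lambda\phi_{m-2}/2$. Combining (7)–(9),
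$$\mathcal E(\vartheta)\ge c\Big(\sum_{j\le m-2}\phi_j+\bar\delta^2+S^2\Big). \tag{10}$$

If $\mathcal E\to0$, the experts and boundaries converge to those of $\tau$ and all gates become hard. This is (V2).

By (6) and (10), $R_{m-1}\ge c\,\mathcal E^{-1/2}$ and $R_j/R_{j+1}\ge c/\mathcal E$. Hence $R_1\ge R_3\ge c\,\mathcal E^{-(m-7/2)}$. The planes $x_1=b_1$ and $x_1=b_3$ are disjoint, so at every $x$ one of $|\ell_2-\ell_1|$ and $|\ell_4-\ell_3|$ is at least $cR_3$. With (5), this gives (V1).

For (V3), take $\xi=\xi^\tau$ and
$$\ell_{j+1}-\ell_j=R_j(x_{[j]}-b_j),\qquad R_j=\varepsilon^{-(m-j-1/2)}.$$
For $l>j$ we have $\ell_l-\ell_j=R_j\{x_{[j]}-b_j+O(\varepsilon)\}$. So $\operatorname{dist}(\vartheta)\to0$, and $\hat\tau=\tau$ outside a set of measure $C\varepsilon$. By (7) and the last bound of Proposition 3, $\|\tilde\mu-p^\tau\|_1\le C\varepsilon$, and hence $\mathcal E\le C\varepsilon$. Finally $\|\vartheta\|_\infty\le CR_1=C\varepsilon^{-(m-3/2)}$. $\square$

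### Proof of Lemma 4

Fix $x_2,\dots,x_s$ and let $x_1$ be complex, with $0\le\operatorname{Im}x_1\le1/(4R)$. Each $e^{\ell_j}$ has argument at most $1/2$ in absolute value, so $|\sum_je^{\ell_j}|\ge\cos(1/2)\sum_j|e^{\ell_j}|$. Also $|\psi(\eta_j)|\le1$. Thus $\mu$ is analytic and bounded by 2 there, whatever the number of experts.

Integrate
$$(2\mu-1)\exp\{-8(\ln n)(x_1-\tfrac12)^2+iN(x_1-\tfrac12)\}$$
around the rectangle with base $[0,1]$ and height $1/(4R)$. On the vertical sides the Gaussian factor is $O(n^{-2})$. On the top side it is bounded, and the oscillating factor has modulus $e^{-N/(4R)}=n^{-2}$. So the integral over the base is $O(n^{-2})$. Take real parts and integrate over the other coordinates. $\square$

### Proof of Lemma 5

A small step from $B$ lands in $B\cup B'$, so its flow is at most $\Pi(B')$.

For an allocation step, fix $z$ and let $\nu=\Pi(\cdot|z)$ and $B''=(B\cup B')^c$. Each $g_j$ and $H_j$ is log-concave in $\theta$. The inequality of Brascamp and Lieb (1976) therefore gives $\operatorname{Var}_\nu F\le\sigma^2\int|\nabla F|^2d\nu$ for Lipschitz $F$. Taking $F=\min\{1,(\|\theta\|_\infty/R-1)_+\}$ yields
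$$\nu(B)\nu(B'')\le(\sigma/R)^2\nu(B').$$

It follows that $\min\{\nu(B),\nu(B'')\}\le\nu(B')$ once $R\ge2\sigma$. This is immediate if $\nu(B')\ge1/3$, and otherwise the larger of $\nu(B)$ and $\nu(B'')$ is at least $1/3$.

A $\nu$-invariant kernel moves mass at most $\nu(B')$ from $B$ to $B'$, and mass at most $\min\{\nu(B),\nu(B'')\}$ from $B$ to $B''$. Averaging over $z$ proves the lemma. $\square$

### Proof of Lemma 6

Let $\delta'=\min\{a/(2s),(1-a)/6\}$ and $h=1/\lceil n^{\delta'}\rceil$. For each grid point $q\in h\mathbb Z^s\cap\Omega$, take a constant expert with mean $\mu_0(q)$ and score $(2q^Tx-|q|^2)/h^2$. Its gate is proportional to $e^{-|x-q|^2/h^2}$, so $\|\mu-\mu_0\|_\infty\le Ch$.

Split the last expert into equal copies to reach $k_n$ experts, as in Lemma 5 of Ge and Jiang (2006). All parameters are then at most $Ch^{-2}$ in absolute value. On the cube of radius $h/\dim\theta$ around this point, $|\ln(f/f_0)|\le Ch$, and the cube has prior mass at least $\exp(-Ck_nh^{-4})$. So the prior mean of the likelihood ratio $\prod_i(f/f_0)(Y_i|X_i)$ is at least $\exp(-Cn^{1-\delta'})$.

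Put $\varepsilon=n^{-\delta'/3}$. Cover $\{\|\theta\|_\infty\le n,\ D_H(f,f_0)>\varepsilon\}$ by $\exp(Ck_n\ln n)$ cubes of side $1/(n\dim\theta)$, and pick a point of the set in each. Within a cube the log-likelihood varies by at most one.

At each chosen point, the square root of the likelihood ratio has mean at most $e^{-n\varepsilon^2/2}$. The ratio therefore exceeds $e^{-n\varepsilon^2/2}$ with probability at most $e^{-n\varepsilon^2/4}$. The region $\|\theta\|_\infty>n$ contributes at most $C^ne^{-cn^2}$ to the integrated ratio.

Since $k_n\ln n+n^{1-\delta'}=o(n\varepsilon^2)$, a union bound gives $\Pi(D_H>\varepsilon)\le e^{-n\varepsilon^2/4}$ with probability tending to one, uniformly over $\Phi_1$. As $\|\mu-\mu_0\|_2\le2D_H(f,f_0)$, the posterior mean has error $O(\varepsilon)$. The lemma follows with $\delta=\delta'/4$. $\square$
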